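\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\def\I{{\mathbb I}}
\def\E{{\mathbb E}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\title{Model selection with many experts: an elementary proof of the uniform deviation bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When true labels are missing, a classifier can be scored by how often it disagrees with a panel of experts. Izbicki and Stern showed that, uniformly over a VC class, this score is close to an affine function of the true risk. Their proof quotes two substantial results, Haussler's packing bound and Talagrand's sharp tail inequality. Are these needed? We give a short proof that uses only the Sauer--Shelah lemma, Hoeffding's lemma and basic properties of Poisson samples. It keeps the exponent and the polynomial factor of the original bound, and it makes the universal constant explicit. The method is to bound an expected maximum of likelihood ratios by an induction in which the tilt doubles at each step. We also correct the range of the original statement and a constant in its companion theorem.
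\end{abstract}

\section{Introduction}

Test data are often labeled by several fallible annotators, so that the test error of a classifier cannot be computed. Izbicki and Stern \cite{IS} propose to rank classifiers by their average disagreement with the annotators. Their main theorem concerns a class of VC dimension $V$ and a test set of size $n$. It bounds by
\begin{equation}\label{shape}
(Cn\delta^2/V)^V e^{-2n\delta^2}
\end{equation}
the probability that some classifier has a score more than $\delta$ away from a certain affine function of its risk. Here $C$ is a universal constant.

Computing the mean of the score is easy, and the difficulty lies in the uniform deviation. For this, \cite{IS} relies on two results presented in \cite{VW}. One is the packing bound of Haussler \cite{Haussler}, whose proof rests on the combinatorics of one-inclusion graphs. The other is the inequality of Talagrand \cite{Talagrand}, which turns polynomial covering numbers into \eqref{shape}. Its proof combines a careful partition of the class with entropy bounds, concentration of measure and refined binomial estimates. Talagrand's paper is the closest earlier work. The inequality \eqref{shape} belongs to him, and our contribution is a different proof.

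The shorter arguments we know of give less. The symmetrization of Vapnik and Chervonenkis \cite{VC} loses the constant $2$ in the exponent. Devroye \cite{Devroye} recovers it with a large auxiliary sample, but his polynomial factor grows with $n$ even when $n\delta^2$ is fixed. Reeve \cite{Reeve} has a short and sharp martingale proof, which is specific to half-lines. Hanneke and Shaeiri \cite{HS} give a new proof of the packing bound, with $3V$ in place of $V$ in the exponent, but this concerns only the first of the two ingredients.

Here we prove \eqref{shape} without covering numbers, symmetrization or concentration inequalities for suprema. We work with the expected maximum of a family of likelihood ratios. This quantity is the Shtarkov sum \cite{Shtarkov}. Its logarithm is the maximal leakage \cite{IWK}, which was applied to generalization bounds in \cite{EGI}. Its Gaussian version is the Wills functional (see \cite{Mourtada}), from which Vitale \cite{Vitale} derived tail bounds for Gaussian processes. We also split the class according to its values at random points, a device used by Dudley \cite{Dudley} and in \cite{Haussler,HS}. Our induction over dyadic scales is a relative of chaining. The step we have not found in the literature is the doubling inequality, Lemma \ref{doubling}.

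Section \ref{selection} states the theorems, and Section \ref{tilted} describes the two objects used to prove them. Section \ref{examples} shows why our statements have to depart from the printed ones in three details. Complete proofs are in Appendix \ref{proofs}.

\section{Model Selection}
\label{selection}

A sample unit consists of features $X$, an unobserved label $Z\in\{0,1\}$ and the labels $Y_1,\dots,Y_d\in\{0,1\}$ given by $d$ experts. The test set has $n$ units $(X_i,Z_i,Y_{i1},\dots,Y_{id})$; this $n$ is called $n'$ in \cite{IS}. The candidates are binary classifiers $z^\lambda$, $\lambda\in\Lambda$, fixed before the test set is drawn. The risk and the score of a candidate are
\[
R(\lambda)=\Pr(z^\lambda(X)\neq Z),\qquad
\hat S(\lambda)=\frac1{nd}\sum_{i=1}^n\sum_{j=1}^d \I(z^\lambda(X_i)\neq Y_{ij}).
\]
Let $U=\frac1d\sum_j\I(Y_j\neq Z)$ be the fraction of experts who are wrong, and let $\bar\epsilon=\E U$. We number the assumptions as in \cite{IS}.

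\begin{Assumption}\label{iid}
The test units are independent copies of $(X,Z,Y_1,\dots,Y_d)$.
\end{Assumption}

\begin{Assumption}\label{better}
$\bar\epsilon<1/2$.
\end{Assumption}

\begin{Assumption}\label{modelExpert}
For each $\lambda$, the variables $1-2U$ and $\I(z^\lambda(X)\neq Z)$ are uncorrelated.
\end{Assumption}

\begin{Assumption}\label{expertExpert}
The variables $\I(Y_j\neq Z)$, $1\le j\le d$, are pairwise uncorrelated.
\end{Assumption}

As usual, the suprema over $\Lambda$ that appear are taken to be measurable, which is automatic if $\Lambda$ is countable. Let $V\geq1$ be an integer such that the classifiers shatter no set of more than $V$ points. This covers both conventions for the VC dimension. Set
\[
B(\delta)=\left(\frac{D\sqrt n\,\delta}{\sqrt{2V}}\right)^{2V}e^{-2n\delta^2},\qquad D=600 .
\]
On $[0,\sqrt{V/(2n)}\,]$ the function $B$ increases from $0$ to a value larger than $1$. Let $\delta_0$ be the point of this interval at which $B(\delta_0)=1$.

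\begin{thm}\label{main}
Under Assumptions \ref{iid} and \ref{modelExpert}, for every $n\ge1$ and every $\delta\geq\delta_0$,
\[
\Pr\Big(\sup_{\lambda\in\Lambda}\big|\hat S(\lambda)-(1-2\bar\epsilon)R(\lambda)-\bar\epsilon\big|>\delta\Big)\leq B(\delta).
\]
\end{thm}

\begin{thm}\label{main2}
Under Assumptions \ref{iid} and \ref{expertExpert}, for every $n\ge1$ and every $\delta\geq\delta_0$,
\[
\Pr\Big(\sup_{\lambda\in\Lambda}\big|\hat S(\lambda)-(1-2\bar\epsilon)R(\lambda)-\bar\epsilon\big|>\frac1{2\sqrt d}+\delta\Big)\leq B(\delta).
\]
\end{thm}

Theorem \ref{main} is the main theorem of \cite{IS}, where no value is given for $D$ and no range for $\delta$. The condition $\delta\ge\delta_0$ cannot be relaxed: Section \ref{smallDelta} gives an example in which the inequality fails for every $\delta<\delta_0$. Theorem \ref{main2} is printed in \cite{IS} with $1/(4\sqrt d)$. The argument there yields $1/(2\sqrt d)$, and Section \ref{constant} shows that the smaller constant is false.

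Both theorems are proved in Appendix \ref{proofs}. To see what they mean for model selection, add Assumption \ref{better} and let $\lambda^*$ minimize $\hat S$. By Theorem \ref{main}, with probability at least $1-B(\delta)$ the risk of $\lambda^*$ is within $2\delta/(1-2\bar\epsilon)$ of the best risk in $\Lambda$. Theorem \ref{main2} gives the same conclusion with $2\delta+1/\sqrt d$ in the numerator.

\section{Tilted Models and Random Cells}
\label{tilted}

Let $\xi_i=(X_i,Y_{i1},\dots,Y_{id})$, with values in a space $\Omega$ and law $P$. Write $Pf=\int f\,dP$ and $P_nf=\frac1n\sum_{i\le n} f(\xi_i)$. Then $\hat S(\lambda)=P_nf_\lambda$, where
\[
f_\lambda(x,y)=\frac1d\sum_{j=1}^d\I(z^\lambda(x)\neq y_j)\in[0,1].
\]
The Sauer--Shelah lemma \cite{Sauer,Shelah} says that binary functions which shatter no set of more than $V$ points have at most $\sum_{j=0}^V\binom kj$ restrictions to any $k$ points. Since $f_\lambda(x,y)$ depends on $\lambda$ only through $z^\lambda(x)$, the class $\F=\{f_\lambda:\lambda\in\Lambda\}$ inherits this property:
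\begin{equation}\label{sauer}
\F\text{ has at most }\sum_{j=0}^V\binom kj\text{ distinct restrictions to any $k$ points.}
\end{equation}
The deviation bound will hold for any class of measurable functions $\Omega\to[0,1]$ that satisfies \eqref{sauer}. Below, $\G$ is any finite nonempty class of measurable functions $\Omega\to[0,1]$.

Our first object measures the size of $\G$ through likelihood ratios. For a bounded function $h$, define the tilted law $P_h$ and its likelihood ratio by
\[
\frac{dP_h}{dP}=\frac{e^h}{Pe^h},\qquad L_h=\prod_{i=1}^n\frac{e^{h(\xi_i)}}{Pe^h},
\]
so that $\E L_h=1$. For $s>0$, let
\[
W_s(\G)=\sup_{b}\ \E\max_{f\in\G}L_{s(f-b)},
\]
where $b$ ranges over the measurable functions $\Omega\to[0,1]$. The theorems need only $b=0$, but allowing an offset lets the induction close. Note that $W_s(\G)\leq\sum_C W_s(C)$ whenever the classes $C$ partition $\G$.

Our second object measures the size of $\G$ by counting. A \emph{probe of intensity $m$} is a list $T$ of a Poisson$(m)$ number of independent points with law $P$, drawn independently of the data. We use three standard facts \cite{Kingman}:
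\begin{enumerate}
\item When independent probes are merged, their intensities add.
\item The parts of a probe inside and outside a set $\Delta$ are independent, and the first is empty with probability $e^{-mP(\Delta)}$.
\item If each point $t$ is kept independently with probability $q(t)$, the kept points are a Poisson$(m\,Pq)$ number of independent points with density $q/Pq$ relative to $P$.
\end{enumerate}
Two members of $\G$ belong to the same \emph{cell} if they agree on $T$. Let $\G/T$ be the set of cells, and let $N_m(\G)$ be their expected number. If $K$ is Poisson$(m)$, then $\E\binom Kj=m^j/j!$. Hence, for a finite class satisfying \eqref{sauer} and $m\geq V$,
\begin{equation}\label{count}
N_m(\F)\leq\sum_{j=0}^V\frac{m^j}{j!}\leq\Big(\frac mV\Big)^V\sum_{j=0}^V\frac{V^j}{j!}\leq\Big(\frac{em}V\Big)^V .
\end{equation}

The proof compares the two objects. It shows that $W_s(\F)$ obeys the bound \eqref{count} with $m$ of order $ns^2$. At the usual Chernoff tilt $s=4\delta$, this is the polynomial factor in \eqref{shape}.

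\section{Examples}
\label{examples}

Three examples account for the differences between Section \ref{selection} and the statements printed in \cite{IS}. All have one expert and $Z=0$. None is needed for the proofs.

\subsection{Very Small Deviations}
\label{smallDelta}

Let the expert be always right, let $X$ be uniform on $V=2n$ points, and let $\Lambda$ contain all classifiers on these points. Assumptions \ref{iid}--\ref{expertExpert} hold with $\bar\epsilon=0$. The indicator of the unsampled points has score $0$ and risk at least $1/2$. Thus the probability in Theorem \ref{main} equals $1$ for all $\delta<1/2$. Since $B(1/2)>1$, we have $\delta_0<1/2$, and the inequality fails for every $\delta<\delta_0$. With any other value of $D$, it still fails as $\delta\to0$.

\subsection{A Classifier That Copies the Expert}
\label{constant}

Let $Y_1=X$ be Bernoulli$(\epsilon)$ with $\epsilon<1/2$, and take $\Lambda=\{x,1-x\}$. Assumption \ref{expertExpert} is vacuous. The classifier $z(x)=x$ has score $0$ for every $n$, whereas $(1-2\bar\epsilon)R+\bar\epsilon=2\epsilon(1-\epsilon)$ can be arbitrarily close to $1/2$. For fixed $\delta$, $B(\delta)\to0$ as $n\to\infty$. So no smaller constant can replace $1/2$ in Theorem \ref{main2}.

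\subsection{Pairwise Independent Units}

Assumption \ref{iid} is worded in \cite{IS} for pairs of units, although the results quoted in the proof there concern i.i.d.\ samples. Independence of pairs is not enough. Take a perfect expert and $\Lambda=\{x,1-x\}$, and let the $X_i$ be the $n=2^k-1$ parities of the nonempty subsets of $k$ independent fair bits. The classifier $z(x)=x$ has risk $1/2$, and its score is $0$ with probability $1/(n+1)$. This exceeds $B(1/4)$ for large $n$.

\section{Conclusions and Future Work}

The guarantee of \cite{IS} follows from the Sauer--Shelah count by a direct argument. Rejection sampling controls large tilts, and the inequality of arithmetic and geometric means passes from a tilt to its half. Since only \eqref{sauer} is used, the argument also proves \eqref{shape} for the empirical measure on any VC class of sets.

We have not tried to optimize $D$, and a much smaller value would be needed for use with test sets of moderate size. For classes of sets, Talagrand \cite{Talagrand} improves \eqref{shape} by a further factor of order $1/(\sqrt n\,\delta)$. That factor is not part of the theorem of \cite{IS}, and we do not know whether the doubling argument can produce it.

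\newpage
\appendix
{\huge\textbf{Appendix}}

\section{Proofs}
\label{proofs}

There are three steps. We compute the mean of the score, then bound $W_s$, and then convert this bound into a tail estimate. The first step is the calculation made in \cite{IS}, which we include for completeness.

\begin{Lemma}\label{mean}
The quantity $|Pf_\lambda-(1-2\bar\epsilon)R(\lambda)-\bar\epsilon|$ is $0$ under Assumption \ref{modelExpert}, and is at most $1/(2\sqrt d)$ under Assumption \ref{expertExpert}.
\end{Lemma}

\begin{proof}
Let $M=\I(z^\lambda(X)\neq Z)$. Then $f_\lambda(X,Y)$ equals $U$ if $M=0$ and $1-U$ if $M=1$. Hence
\[
Pf_\lambda=\E[U+(1-2U)M]=\bar\epsilon+(1-2\bar\epsilon)R(\lambda)+\Cov(1-2U,M).
\]
Assumption \ref{modelExpert} says that the covariance vanishes. Assumption \ref{expertExpert} gives $\Var(1-2U)\leq1/d$. As $\Var M\leq1/4$, the second claim follows from the Cauchy--Schwarz inequality.
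\end{proof}

We turn to $W_s$. From a large probe one can simulate a tilted sample, knowing only the cell of $f$. This gives the following bound, in the manner of the data processing inequality for maximal leakage \cite{IWK}.

\begin{Lemma}\label{rejection}
If $m\geq2ne^{2s}$, then $W_s(\G)\leq2N_m(\G)$.
\end{Lemma}

\begin{proof}
Fix $b$, and partition $\Omega^n$ into sets $A_f$, $f\in\G$, such that $f$ maximizes $L_{s(f-b)}$ on $A_f$. Then
\[
\E\max_{f\in\G}L_{s(f-b)}=\sum_{f\in\G}P_{s(f-b)}^{\otimes n}(A_f).
\]
Draw a probe of intensity $m$, and give each of its points $t$ an independent uniform mark in $[0,1]$. Say that $f$ \emph{keeps} $t$ if the mark is at most $e^{s(f(t)-b(t)-1)}$, a number in $[e^{-2s},1]$. The number $K$ of points kept by $f$ is Poisson with mean $\mu\geq2n$. Given $K$, these points are independent with law $P_{s(f-b)}$. By Chebyshev's inequality, $\Pr(K\leq n-1)\leq\mu/(\mu/2+1)^2\leq1/2$.

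Let $E_f$ be the event that $f$ keeps at least $n$ points and that the first $n$ of them form an element of $A_f$. Then $\Pr(E_f)\geq\frac12P_{s(f-b)}^{\otimes n}(A_f)$. Members of one cell keep the same points, and the sets $A_f$ are disjoint. So $E_f$ occurs for at most one $f$ in each cell, and $\sum_f\Pr(E_f)\leq N_m(\G)$.
\end{proof}

For small $s$ we can afford only an intensity of order $ns^2$. A probe of this intensity is enough to pass from $s$ to $2s$.

\begin{Lemma}\label{doubling}
Let $0<s\leq1$, and let $T$ be a probe of intensity $m\geq2e^2ns^2$. For every $a>0$,
\[
W_s(\G)\leq\frac a2\,N_m(\G)+\frac1{2a}\,\E\sum_{C\in\G/T}W_{2s}(C).
\]
\end{Lemma}

\begin{proof}
Fix an ordering of $\G$, and call the first member $g_C$ of a cell $C$ its \emph{leader}. Let $w(g)$ be the probability that $g$ is a leader, so that $\sum_g w(g)=N_m(\G)$. For $f,g\in\G$ we claim that
\begin{equation}\label{leader}
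\Pr(g\text{ leads the cell of }f)\leq e^{-mP(f\neq g)}\,w(g).
\end{equation}
Indeed, let $\Delta=\{f\neq g\}$. If $g$ leads the cell of $f$, then $T$ has no point in $\Delta$, and every predecessor of $g$ differs from $g$ at some point of $T$ outside $\Delta$. These two events are independent. The first has probability $e^{-mP(\Delta)}$, and the second implies that $g$ is a leader.

Next fix $b$, and put $h=s(f-b)$ and $r=s(f-g)$. Since $\cosh r\leq1+s^2\,\I(f\neq g)$ and $dP_h/dP\leq e^2$,
\[
\frac{L_h^2}{L_{h-r}L_{h+r}}=\big(P_he^{-r}\cdot P_he^{r}\big)^n\leq(P_h\cosh r)^{2n}
\leq\big(1+e^2s^2P(f\neq g)\big)^{2n}\leq e^{mP(f\neq g)} .
\]
Here $h-r=s(g-b)$ and $h+r=2s\big(f-\frac{b+g}2\big)$. From $\sqrt{xy}\leq\frac a2x+\frac1{2a}y$ we get
\[
L_{s(f-b)}\leq\frac a2\,e^{mP(f\neq g)}L_{s(g-b)}+\frac1{2a}\,L_{2s(f-(b+g)/2)} .
\]
Take $g$ to be the leader of the cell of $f$, and average over $T$ with the data held fixed. By \eqref{leader}, the exponential factor cancels:
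\[
L_{s(f-b)}\leq\frac a2\sum_{g\in\G}w(g)L_{s(g-b)}
+\frac1{2a}\,\E_T\sum_{C\in\G/T}\ \max_{f'\in C}L_{2s(f'-(b+g_C)/2)} .
\]
The right side does not depend on $f$. Maximize over $f$ and take expectations over the data. Each $L_{s(g-b)}$ has mean $1$. For fixed $T$, the maximum over $C$ has mean at most $W_{2s}(C)$, because $(b+g_C)/2$ takes values in $[0,1]$. As $b$ was arbitrary, the lemma follows.
\end{proof}

The last two lemmas are the base and the step of an induction.

\begin{Lemma}\label{shtarkov}
Let $\F$ be finite and satisfy \eqref{sauer}. If $0<s\leq4$ and $ns^2\geq V$, then
\[
W_s(\F)\leq(2000\,e\,ns^2/V)^V .
\]
\end{Lemma}

\begin{proof}
Let $\Phi(s)=\E\sum_{C\in\F/T}W_s(C)$, where $T$ has intensity $125ns^2$, and let $\beta(s)=(500\,e\,ns^2/V)^V$. Since $W_s(\F)\leq\Phi(s)$, it suffices to show that $\Phi(s)\leq4^V\beta(s)$.

Split each cell further with an independent probe of intensity $m=375ns^2$. The pieces are the cells of $\F$ for the merged probe, which has intensity $500ns^2=125n(2s)^2$. By \eqref{count}, their expected number is at most $\beta(s)$.

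If $1\leq s\leq4$, then $2e^{2s}/s^2\leq e^8/8<375$. So Lemma \ref{rejection} applies to each $C\in\F/T$, and summing gives $\Phi(s)\leq2\beta(s)\le 4^V\beta(s)$.

If $s<1$ and the claim holds for $2s$, apply Lemma \ref{doubling} to each $C\in\F/T$ with $a=4^V$. Since $\beta(2s)=4^V\beta(s)$,
\[
\Phi(s)\leq\frac{4^V}2\beta(s)+\frac{\Phi(2s)}{2\cdot4^V}
\leq\frac{4^V}2\beta(s)+\frac{\beta(2s)}2=4^V\beta(s).
\]
Finitely many doublings bring any $s<1$ into $[1,4]$, so the claim holds in all cases.
\end{proof}

The last step is Chernoff's argument. It uses Hoeffding's lemma \cite{Hoeffding}: if $f$ takes values in $[0,1]$, then $Pe^{sf}\leq e^{sPf+s^2/8}$.

\begin{Lemma}\label{tail}
If $\F$ satisfies \eqref{sauer} and $\delta\geq\delta_0$, then $\Pr(\sup_{f\in\F}|P_nf-Pf|>\delta)\leq B(\delta)$.
\end{Lemma}

\begin{proof}
We may assume that $n\delta^2\geq V/2$, since otherwise $B(\delta)\geq1$, and that $\delta\leq1$, since otherwise the event is empty.

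First let $\F$ be finite, and take $s=4\delta$. If $P_nf-Pf>\delta$, Hoeffding's lemma gives $L_{sf}\geq e^{ns\delta-ns^2/8}=e^{2n\delta^2}$. By Markov's inequality and Lemma \ref{shtarkov},
\[
\Pr\Big(\max_{f\in\F}(P_nf-Pf)>\delta\Big)\leq W_s(\F)\,e^{-2n\delta^2}\leq(32000\,e\,n\delta^2/V)^Ve^{-2n\delta^2}.
\]
The class $\{1-f:f\in\F\}$ also satisfies \eqref{sauer}, so the lower tail obeys the same bound. The sum of the two bounds is at most $B(\delta)$, because $64000\,e<180000=D^2/2$.

An infinite class reduces to a finite one by resampling. Extend the data to an i.i.d.\ sequence, and write $\|\cdot\|$ for the supremum of the absolute value over $\F$. For $k\ge n$, let $P_n^*$ be the empirical measure of $n$ draws with replacement from $\xi_1,\dots,\xi_k$. The class has finitely many restrictions to these $k$ points. The finite case, applied conditionally with $P_k$ in place of $P$, gives $\Pr(\|P_n^*-P_k\|>\delta)\leq B(\delta)$. The $n$ drawn indices are distinct with probability $p_k$, where $p_k\to1$ as $k\to\infty$. Given that they are distinct, $\|P_n^*-P_k\|$ has the law of $\|P_n-P_k\|$. Thus
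\[
\Pr(\|P_n-P_k\|>\delta)\leq B(\delta)/p_k .
\]
Now fix $\xi_1,\dots,\xi_n$ such that $|P_nf-Pf|>\delta$ for some $f$. By the law of large numbers for this $f$, the conditional probability of $\|P_n-P_k\|>\delta$ tends to $1$. Fatou's lemma gives $\Pr(\|P_n-P\|>\delta)\leq B(\delta)$.
\end{proof}

Since $\hat S(\lambda)=P_nf_\lambda$, Theorems \ref{main} and \ref{main2} follow from Lemmas \ref{mean} and \ref{tail} by the triangle inequality.

\end{document}
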